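# The Shape of a Surplus Component in Penalized Skew Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized likelihood for skew normal mixtures includes a term of size $b_n\lambda^2$ to stop the shape estimates from diverging. We determine what this term does when the fitted order exceeds the true one. If $b_n\to0$, each surplus component has shape $|\tilde\lambda|=\min(b_n^{-1/2},\log n)^{U_n}$, and the exponents $U_n$ are asymptotically independent and uniform on $[0,1]$. Under the recommended tuning $b_n=c_b/\log n$, the shapes therefore still diverge. With no shape penalty, they are nevertheless finite with probability tending to one. For bounded $b_n$, they are bounded in probability if and only if $\liminf b_n>0$. We also find the joint limit law of the surplus locations and scales and of the penalized likelihood ratio. The results hold for any fixed number of surplus components, with no compactness restriction on the parameters.

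## 1 Introduction

Skew normal mixtures (Lin *et al.* 2007) describe populations made of asymmetric groups. Their kernel, due to Azzalini (1985), is
$$
g_\theta(x)=\frac2\sigma\phi\Big(\frac{x-\mu}\sigma\Big)\Phi\Big(\lambda\frac{x-\mu}\sigma\Big),\qquad \theta=(\mu,\sigma,\lambda).
$$
We include the half-normal densities $\lambda=\pm\infty$, reading $\Phi(\pm\infty\cdot z)$ as $1(\pm z\ge0)$. A mixing distribution $\Psi=\sum_{k=1}^p\pi_k\delta_{\theta_k}$ gives the density $f_\Psi=\sum_k\pi_kg_{\theta_k}$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $f_0=f_{\Psi_0}$, where $\Psi_0$ has $p_0$ atoms.

The log-likelihood $\ell_n(\Psi)$ is unbounded as a scale tends to zero. Even for one component, it can also be maximized at an infinite shape (Azzalini and Capitanio 1999). Building on Chen *et al.* (2008) and Azzalini and Arellano-Valle (2013), Jin *et al.* (2016) proposed to maximize
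$$
p\ell_n(\Psi)=\ell_n(\Psi)-\sum_{k=1}^p\{P_n(\sigma_k)+Q_n(\lambda_k)\},
$$
where, with $s_n^2$ the sample variance,
$$
P_n(\sigma)=a_n\{s_n^2/\sigma^2+\log(\sigma^2/s_n^2)-1\},\qquad Q_n(\lambda)=b_n\{\lambda^2-\log(1+\lambda^2)\}.
$$
They recommend $a_n=c_a/n$ and $b_n=c_b/\log n$. We call a global maximizer $\tilde\Psi$ the PMLE. The case $b_n=0$ means $Q_n\equiv0$, including at $\lambda=\pm\infty$.

For $p>p_0$, their theory concerns weak convergence of $\tilde\Psi$, which places no restriction on components of vanishing weight. Their simulations show many divergent shapes for the unpenalized estimator, fewer as $n$ grows, and none for the PMLE. This raises a question. *In an over-fitted mixture, does the shape penalty keep the shapes bounded, and is it needed to keep them finite?*

Asymptotically, and for the recommended tuning, both answers are no. The shape of each surplus component satisfies
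$$
\frac{\log|\tilde\lambda|}{\log\log n}\ \Rightarrow\
\begin{cases}\mathrm{Unif}[0,1/2],& b_n=c_b/\log n,\\ \mathrm{Unif}[0,1],& b_n=0.\end{cases}
$$
The reason is geometric. A surplus component fits the strongest chance cluster in the sample. It falls in a given set of parameters with probability proportional to the volume that the normalized kernels sweep out in $L^2$. For large $|\lambda|$, the length element in location grows like $|\lambda|^{1/2}$, while that in $\log|\lambda|$ shrinks like $|\lambda|^{-1/2}$. All dyadic ranges of $|\lambda|$ are thus equally likely. This lasts until the penalty takes effect, at $|\lambda|\approx b_n^{-1/2}$, or the kernel becomes indistinguishable from a half-normal, at $|\lambda|\approx\log n$.

The closest work on over-fitted skew normal mixtures is that of Ho and Nguyen (2016), who study convergence rates over compact parameter sets, where this question cannot arise. Le *et al.* (2026) obtain weak limits for strongly identifiable mixtures, a class that excludes the skew normal. The divergence of mixture likelihood ratios goes back to Hartigan (1985), and Liu and Shao (2004) found a Gumbel limit for two-component normal location mixtures. Extremes of scans over location and scale are treated by Siegmund and Worsley (1995), Sharpnack and Arias-Castro (2014) and Proksch *et al.* (2016). In our problem the scan also runs over a shape that takes the kernel from smooth to discontinuous, and this produces the uniform law.

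Section 2 states the conditions and lemmas, Section 3 gives the main results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Write $L=\log n$ and $p=p_0+m$, with $m\ge1$ fixed. We assume throughout:

**C1.** The true atoms $\theta_{0k}$ are distinct, have positive weights, and satisfy $0<|\lambda_{0k}|<\infty$. No two of them are reflections $(\mu,\sigma,\pm\lambda)$ of each other.

**C2.** $a_n=c_a/n$ with $c_a>0$, and $b_n\ge0$ is bounded.

The exclusions in C1 are needed for identifiability among mixtures of order $p$, since $g_{(\mu,\sigma,\lambda)}+g_{(\mu,\sigma,-\lambda)}=2g_{(\mu,\sigma,0)}$. Models I and II of Jin *et al.* (2016) satisfy C1. Put
$$
\sigma_n^2=\frac{c_a\operatorname{Var}X_1}{n},\qquad \kappa_\pm=\max_k\frac{\sigma_{0k}}{\{1+\lambda_{0k}^21(\pm\lambda_{0k}<0)\}^{1/2}}.
$$
The letters $c,C$ denote positive constants independent of $n$.

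### 2.1 Technical lemmas

Let $w(x)=e^{\epsilon_0x^2}$, with $\epsilon_0>0$ so small that $Ew(X_1)^8<\infty$. Let $\mathcal H$ be the Hilbert space with the Sobolev norm $\|h\|=\|h/(f_0w)\|_{H^1(\mathbb R)}$. Then $|h|\le\|h\|f_0w$. Let $\mathcal N$ be a union of sufficiently small closed balls around the true atoms, and set
$$
h_\Psi=\sum_{\theta_k\in\mathcal N}\pi_kg_{\theta_k}-f_0 .
$$
The first lemma plays the role that the local geometry theorem of Gassiat and van Handel (2014) plays for location mixtures.

**Lemma 2.1.** *For every $\Psi$ of order at most $p$,*
$$
\|h_\Psi\|+\sum_{\theta_k\notin\mathcal N}\pi_k\le C\|f_\Psi-f_0\|_1 .
$$
*Moreover, $\|f_\Psi-f_0\|_1\to0$ implies $\Psi\to\Psi_0$ weakly.*

For integrable $u\ge-nf_0$, define
$$
R(u)=\sum_{i=1}^n\log\Big(1+\frac{u(X_i)}{nf_0(X_i)}\Big)-\int u,\qquad d(u,u')^2=\int\big(\sqrt{nf_0+u}-\sqrt{nf_0+u'}\big)^2 .
$$
Thus $\ell_n(\Psi)-\ell_n(\Psi_0)=R(nf_\Psi-nf_0)$. For $u\ge0$, let $\rho(u)=\int u^2/(nf_0+u)$, so that $\rho(u)/4\le d(u,0)^2\le\rho(u)$.

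**Lemma 2.2.** *Let $0\le l\le\bar u$ with $d(l,\bar u)\le1$. Suppose that a class $\mathcal U\subset[l,\bar u]$ is covered by $(A/\epsilon)^D$ brackets of $d$-size $\epsilon$ for every $\epsilon\in(0,1]$, where $A\ge2$. Then, with $C$ depending only on $D$,*
$$
P\{\sup\nolimits_{\mathcal U}R>v\}\le A^Ce^{-v}\{1+\rho(\bar u)\}^{-1/4}.
$$

The gain available from one added component is $G(\theta)=\sup_{0\le t\le n}R(tg_\theta)$. For a fixed $K>0$, let $J_n=\{\mu:n\sigma_nf_0(\mu)\ge L^K\}$.

**Lemma 2.3.** *There is a constant $C_0$, independent of $K$, such that the following hold with probability tending to one.*

*(i) $\ell_n(\Psi)-\ell_n(\Psi_0)\le CL-n\|f_\Psi-f_0\|_1^2/8$ for every $\Psi$ of order at most $p$ with all $\sigma_k\ge n^{-2}$.*

*(ii) $G(\theta)\le\log^+(1/\sigma)+C_0\log L$ whenever $\sigma\ge n^{-2}$.*

*(iii) $G(\theta)\le\log(1/\sigma)+\frac75\log L$ whenever $\sigma_n/L\le\sigma\le\sigma_nL^{C_0}$ and $\mu\notin J_n$.*

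Now fix $K$ large, and let $\Theta_n=\{\theta:\mu\in J_n,\ \sigma_n/L\le\sigma\le\sigma_nL^{C_0}\}$.

**Lemma 2.4.** *The sample can be coupled with a white noise $W$ so that, with $Z(g)=\int g\,dW/\|g\|_2$,*
$$
\sup_{0\le t\le n}R(tg)=\tfrac12Z(g)_+^2+o_P(1).
$$
*This holds uniformly over $g=g_\theta$ with $\theta\in\Theta_n$, and over mixtures of two such densities whose locations differ by at most $\sigma_nL^2$. With probability tending to one, all the maximizing $t$ are at most $n^{1/4}L^C$.*

### 2.2 Effect of the penalties on one component

Let $T(\theta)=G(\theta)-P_n(\sigma)-Q_n(\lambda)$, always with $\sigma\ge n^{-2}$. When $b_n\to0$, define
$$
\Lambda_n=\min(b_n^{-1/2},L),\qquad B_n=\log\Lambda_n,\qquad
v_n=\log\frac{(\kappa_++\kappa_-)L^{3/2}B_n}{8\pi^{5/2}\sigma_n}.\tag{2.1}
$$
We use the coordinates
$$
x=\mu/\sigma_n,\qquad s=\sigma/\sigma_n,\qquad y=s/\lambda,\qquad \alpha=B_n^{-1}\log(1/|y|).
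$$
Fill the interval $J_n/\sigma_n$ with *blocks* of length $L^2$, separated by gaps of length $3L$. Let $\Theta(\delta)$ be the set where $x$ lies in a block, $\delta\le s\le1/\delta$ and $\delta\le\alpha\le1-\delta$. We call $(s,\alpha,\operatorname{sgn}\lambda)$ the *mark* of $\theta$.

**Lemma 2.5.** *Suppose $b_n\to0$, and fix $z_0\in\mathbb R$.*

*(i) $\sup T\le v_n+O_P(1)$, and $\lim_{\delta\to0}\limsup_nP\{\sup_{\Theta(\delta)^c}T>v_n-z_0\}=0$.*

*(ii) In each block, maximize $T$ over $\Theta(\delta)$, and record $T-v_n$, $\mu/\sqrt L$ and the mark. These points converge to a Poisson process whose intensity, for each sign, is*
$$
e^{-z}dz\cdot\frac{d\xi}{\kappa_++\kappa_-}\cdot\frac{e^{-1/s^2}}{\sqrt\pi\,s^2}\,ds\,d\alpha\tag{2.2}
$$
*on $\mathbb R\times[-\kappa_-,\kappa_+]\times[\delta,1/\delta]\times[\delta,1-\delta]$.*

*(iii) Fix a finite partition of the marks into rectangles. With probability tending to one, no block has $T>v_n-z_0$ in two different rectangles.*

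## 3 Limit Law of the Surplus Components

Let $M_n(p)$ be the maximum of $p\ell_n$ at order $p$. The *surplus components* $\tilde\theta_1,\dots,\tilde\theta_m$ are the $m$ components of $\tilde\Psi$ with the smallest scales, listed in random order. The first theorem separates them from the rest of the fit.

**Theorem 3.1.** *The other $p_0$ components of $\tilde\Psi$, with their weights, converge in probability to those of $\Psi_0$. The surplus components have total weight $O_P(\sqrt{L/n})$, and*
$$
M_n(p)-M_n(p_0)\le\sum_{k=1}^mT(\tilde\theta_k)+o_P(1).\tag{3.1}
$$
*For any data-dependent $\theta_1^*,\dots,\theta_m^*$ in distinct blocks, with $\delta\le s\le1/\delta$,*
$$
M_n(p)-M_n(p_0)\ge\sum_{k=1}^mT(\theta_k^*)-o_P(1).\tag{3.2}
$$

### 3.1 The PMLE when $b_n\to0$

**Theorem 3.2.** *Suppose $b_n\to0$, allowing $b_n=0$. Jointly in $k=1,\dots,m$,*
$$
\Big(\frac{\log|\tilde\lambda_k|}{\log\Lambda_n},\ \operatorname{sgn}\tilde\lambda_k,\ \frac{2\sigma_n^2}{\tilde\sigma_k^2},\ \frac{\tilde\mu_k}{\sqrt{\log n}}\Big)\Rightarrow(U_k,\varepsilon_k,V_k,\xi_k).
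$$
*The $4m$ limits are independent, with $U_k\sim\mathrm{Unif}[0,1]$, $\varepsilon_k$ a fair sign, $V_k\sim\chi_1^2$ and $\xi_k\sim\mathrm{Unif}[-\kappa_-,\kappa_+]$. Jointly with these and independently of them,*
$$
M_n(p)-M_n(p_0)-mv_n\Rightarrow-\sum_{j=1}^m\log\Gamma_j,
$$
*where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$.*

For $m=1$ the last limit is standard Gumbel. For both $b_n=c_b/\log n$ and $b_n=0$, the centering is
$$
v_n=\tfrac12\log n+\tfrac32\log\log n+\log\log\log n+O(1).
$$
Substituting these two choices into (2.1) answers the question of Section 1.

**Corollary 3.1.** *Let $0\le x\le1$.*

*(i) If $b_n=c_b/\log n$ with $c_b>0$, every surplus shape diverges in probability, and*
$$
P\{\max\nolimits_{k\le p}|\tilde\lambda_k|\le(\log n)^{x/2}\}\to x^m .
$$

*(ii) If $b_n=0$, then $P\{\max_{k\le p}|\tilde\lambda_k|\le(\log n)^x\}\to x^m$. In particular, the probability of an infinite shape estimate tends to zero.*

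### 3.2 The PMLE when $b_n$ does not vanish

**Theorem 3.3.** *Under C1 and C2, $\max_{k\le p}|\tilde\lambda_k|=O_P(1)$ if and only if $\liminf b_n>0$.*

## 4 Conclusions

In an over-fitted skew normal mixture, the scale penalty alone makes infinite shapes asymptotically rare. The recommended shape penalty halves the exponent at which the shapes diverge, and a constant $b_n$ stops the divergence.

These results concern global maximizers, which an EM run started near $\Psi_0$ need not find. The uniform law emerges on the scale $\log\log n$, so we do not propose it as an approximation for moderate samples. It does not conflict with simulations that record divergence only when $|\tilde\lambda|>100$. We have not determined the rate at which the probability of an infinite shape vanishes.

## Appendix

From the formula for $g_\theta$, we have $|(\log f_0)'(x)|\le C(1+|x|)$ and, as $x\to\pm\infty$,
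$$
\log f_0(x)\sim-x^2/(2\kappa_\pm^2),\qquad \mp(\log f_0)'(x)\ge c|x|.\tag{A.1}
$$
Hence $J_n$ is eventually an interval with endpoints $\pm\kappa_\pm\sqrt L(1+o(1))$. We work on the event that $|X_i|\le L/2$ and $f_0(X_i)\ge n^{-2}$ for all $i$, whose probability tends to one. Write $\bar\Phi=1-\Phi$.

### Proof of Lemma 2.1

We have $|\Phi(a+ib)|\le e^{b^2/2}\Phi(a)$ and $\phi(a)\le C(1+|a|)\Phi(a)$. These give $|g_\theta|+|g_\theta'|\le Cf_0w^{1/2}$ for complex $\theta$ near a true atom. So $\theta\mapsto g_\theta$ is holomorphic there, with values in the complexification of $\mathcal H$. Take $\mathcal N$ inside this region.

*Step 1: limits of normalized differences.* Let $H$ be an $\mathcal H$-valued holomorphic map near $\beta_0\in\mathbb C^r$, and let $\beta_n\to\beta_0$ with $H(\beta_n)\ne0$. We claim that a subsequence of $H(\beta_n)/\|H(\beta_n)\|$ converges in norm to a finite linear combination of Taylor coefficients of $H$ at $\beta_0$. The argument uses the Bautin ideal, as in Françoise and Yomdin (1997).

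Let $H_i$ be the coordinates of $H$ in an orthonormal basis. They generate an ideal $\mathcal I$ in the Noetherian ring of germs at $\beta_0$, whose maximal ideal we denote by $\mathfrak m$. Relabel so that $H_1,\dots,H_k$ is a minimal generating set.

By the division theorem with bounds (Gunning and Rossi 1965, Section II.D), on one small polydisc we can write every $H_i$ as $\sum_{j\le k}q_{ij}H_j$, with $\sup|q_{ij}|\le C\sup|H_i|$. The mean value inequality gives $\sum_i\sup|H_i|^2<\infty$. Hence $H=\sum_{j\le k}H_jq_j$, with $q_j$ holomorphic and $\mathcal H$-valued. Since $|H_j|\le\|H\|$, a subsequence of the normalized vectors converges to a combination of the $q_j(\beta_0)$.

By the Artin–Rees lemma, $\mathcal I\cap\mathfrak m^N\subset\mathfrak m\mathcal I$ for some $N$. If $e$ is orthogonal to the Taylor coefficients of order less than $N$, then $\sum_jH_j\langle q_j,e\rangle\in\mathfrak m\mathcal I$. Minimality forces $\langle q_j(\beta_0),e\rangle=0$ for all $j$, which proves the claim.

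*Step 2: linear independence.* Let $F(z)=\int_0^z\phi$. Let $\mathcal E$ be the ring spanned by the functions $z^ke^{az+bz^2}$ with $a,b$ real, and let $\mathcal K$ be its fraction field. We show, by a classical argument of Liouville type, that $1$ and the functions $F(\omega z)$, $\omega>0$, are linearly independent over $\mathcal K$.

Otherwise, choose a shortest sum $S=\sum_jc_jF(\omega_jz)\in\mathcal K$ with $c_j\in\mathcal K$ and $c_1=1$. Differentiation gives a shorter one unless all the $c_j$ are constant, so they are constant. On the ray $\arg z=\pi/3$, every nonzero element of $\mathcal K$ is a rational function times $e^{az+bz^2}\{1+O(e^{-c|z|})\}$.

Let $\omega=\max\omega_j$. On this ray, $e^{\omega^2z^2/2}S$ has as its asymptotic series a nonzero multiple of $\sum_k(-1)^k(2k-1)!!(\omega z)^{-2k-1}$. This series would therefore be the expansion of a rational function at infinity. It diverges, a contradiction.

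*Step 3: no cancellation.* Let $D$ be a real linear combination of $\theta$-derivatives of $g_\theta$, of any orders including zero, at the true atoms. Suppose that $D+\sum_jc_jg_{\theta_j}=0$, where $c_j\ge0$ and no $\theta_j$ is a true atom.

The moment generating function of $g_\theta$ is
$$
\hat g_\theta(z)=e^{\mu z+\sigma^2z^2/2}\{1+2F(\omega z)\},\qquad\omega=\sigma\lambda/\sqrt{1+\lambda^2}\in[-\sigma,\sigma].
$$
Differentiating in $(\mu,\sigma^2,\omega)$ gives $\hat D=\sum_kp_k\hat g_{\theta_{0k}}+zr$, with polynomials $p_k$ and $r\in\mathcal E$. By Step 2, the coefficient of $e^{\mu_{0k}z+\sigma_{0k}^2z^2/2}F(\omega_{0k}z)$ in the transformed identity vanishes. By C1, this says that $p_k$ is the sum of those $c_j$ for which $\theta_j$ is the reflection of $\theta_{0k}$. In particular, $p_k$ is a nonnegative constant.

Setting $z=0$ gives $\sum p_k+\sum c_j=0$. So all $c_j$ vanish, and $D=0$. The same comparison shows that the $g_{\theta_{0k}}$ are linearly independent.

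*Step 4: conclusion.* Suppose that the inequality fails along a sequence, for constants tending to infinity. Pass to a subsequence along which the weights converge, and each component either stays outside $\mathcal N$ or converges inside it.

Let $h'$ be the weighted sum of the components that converge to true atoms, minus $f_0$. Let $N$ be $\|h'\|$ plus the total weight of the remaining components. The left side of the inequality is at most $CN$, so $\|f_\Psi-f_0\|_1/N\to0$.

By Step 1 we may assume that $h'/N\to D$, with $D$ as in Step 3. We may also assume that $\pi_j/N\to c_j$ for the remaining components, so $\|D\|+\sum c_j=1$. Now $\sum(\pi_j/N)g_{\theta_j}\to-D$ in $L^1$. If $c_j>0$, the densities $g_{\theta_j}$ are therefore tight and uniformly integrable. A subsequence of $\theta_j$ then converges in $\mathbb R\times(0,\infty)\times[-\infty,\infty]$, to a point that is not a true atom. This contradicts Step 3.

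The inequality holds for arbitrarily small $\mathcal N$. Together with the linear independence of the $g_{\theta_{0k}}$, this gives the last assertion. ∎

### Proof of Lemma 2.2

Adding observations increases every $R(u)$, and a Poisson$(n)$ variable is at least $n$ with probability at least $1/2$. At the cost of a factor 2, we may thus replace the sample by a Poisson process of intensity $nf_0$.

We change measure, in the spirit of Siegmund and Yakir (2000). Let $\bar P$ be the Poisson law of intensity $\bar f=nf_0+\bar u$, so that $d\bar P/dP=e^{R(\bar u)}$. Put $\psi_u=(\bar u-u)/\bar f\in[0,1]$. Then
$$
R(u)-R(\bar u)\le M:=\sup_{u\in\mathcal U}\Big(\int\psi_u\bar f-\sum_i\psi_u(X_i)\Big)_+,\qquad \int(\psi_u-\psi_{u'})^2\bar f\le4d(u,u')^2 .
$$

Condition on the number $N$ of points, and put $\bar n=\int\bar f$. The bracketing maximal inequality (van der Vaart and Wellner 1996, Lemma 3.4.2) bounds the expected supremum of the conditionally centered sums by $C\{(N\log A/\bar n)^{1/2}+\log A\}$. Changing the centering costs at most $2|N-\bar n|/\sqrt{\bar n}$. Hence $\bar EM\le C\log A$.

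We next use Wu (2000, Proposition 3.1). If adding a point never increases a Poisson functional, and the squared change has integral at most $V$ against the intensity, then the functional exceeds its mean by $r$ with probability at most $e^{-r^2/(2V)}$. Adding a point $x$ changes $M$ by an amount in $[-\psi_l(x),0]$, so we can take $V=4$. Thus $\bar Ee^{4M}\le A^C$.

With $Y=R(\bar u)-v$, it follows that
$$
P\{\sup R>v\}\le e^{-v}\bar E[e^{-Y};Y>-M]\le e^{-v}\bar Ee^{2M-|Y|}\le A^Ce^{-v}(\bar Ee^{-2|Y|})^{1/2}.
$$
An infinitely divisible law with Lévy measure $\Pi$ gives every unit interval mass at most $C\{\int(x^2\wedge1)\,d\Pi\}^{-1/2}$ (Esseen 1968). The jumps of $Y$ are $-\log(1-\bar u/\bar f)\ge\bar u/\bar f$, so this integral is at least $\rho(\bar u)$. Therefore $\bar Ee^{-2|Y|}\le C\{1+\rho(\bar u)\}^{-1/2}$. ∎

### A covering lemma

A *cell* is a set $\{x_0\le\mu\le x_0+a,\ a\le\sigma\le2a\}$. Its $j$th *layer*, for $j\ge0$, is the part where $2^j\le1+|\lambda|\le2^{j+1}$.

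**Lemma A.1.** *Let $0<\epsilon\le1$. Each layer of a cell, and also the whole part where $|\lambda|\ge\epsilon^{-2}$, is covered by $C\epsilon^{-3}$ boxes on which the pointwise oscillation of $\sqrt{g_\theta}$ has $L^2$ norm at most $C\epsilon$. For $\epsilon'<\epsilon$, each box is covered by $(C\epsilon/\epsilon')^C$ boxes with the same property at level $\epsilon'$.*

*Proof.* By translation and scaling, take $x_0=0$ and $a=1$. For bounded $\lambda$, use a grid of mesh $\epsilon$. Otherwise use the coordinates $(\mu,\sigma,y)$ with $y=\sigma/\lambda$, treat each sign separately, and use mesh $\epsilon$ in $\sigma$. Only the factor $\Phi((z-\mu)/y)^{1/2}$ needs attention. Note that $(\sqrt\Phi)'(z)\le Ce^{-z^2/5}$.

On $y_0\le|y|\le2y_0$ with $\epsilon^2\le y_0\le1$, use mesh $\epsilon\sqrt{y_0}$ in both $\mu$ and $y$. This gives $O(\epsilon^{-2})$ squares. On a square with $\mu$ near $\mu_1$, the oscillation is at most $C\epsilon y_0^{-1/2}e^{-c(z-\mu_1)^2/y_0^2}$, which has norm $O(\epsilon)$.

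On $|y|\le2\epsilon^2$, use mesh $\epsilon^2$ in $\mu$ alone. The oscillation is at most $Ce^{-c(z-\mu_1)^2/\epsilon^4}$, again of norm $O(\epsilon)$.

Each layer meets boundedly many of these ranges of $y$. Repeating the construction inside one box gives the last assertion. ∎

Write $Z(\theta)=Z(g_\theta)$. For $\tau\ge1$, on any layer of a cell, or on the part of a cell where $|\lambda|\ge\tau^2$,
$$
P\{\sup Z>\tau\}\le C\tau^2e^{-\tau^2/2}.\tag{A.2}
$$
To see this, take $\tau$ large and $\epsilon=1/\tau$. On each box, the normalized kernels have $L^2$ diameter $O(1/\tau)$. Regress $Z$ on its value at one point of the box. By Dudley's entropy bound and the Borell–TIS inequality, $\tau$ times the supremum of the independent residual is sub-Gaussian with bounded mean. Since $\bar\Phi(\tau-r)\le e^{r(\tau+1)}\bar\Phi(\tau)$ for $r\ge0$, the box contributes at most $C\bar\Phi(\tau)$. There are $C\tau^3$ boxes.

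### Proof of Lemma 2.3

*Windows.* Take a dyadic $a$ with $a\le\sigma\wedge1<2a$. Consider the windows $I=[x_0-4aL,x_0+4aL]$, for $x_0\in a\mathbb Z\cap[-L,L]$. Each $\theta$ has a window outside which $g_\theta(X_i)\le e^{-cL^2}$ for all $i$. Then $R(tg_\theta)\le R(tg_\theta1_I)+o(1)$.

*Brackets.* In the variable $z=(x-x_0)/a$, write $tg_\theta=e^{q(z)}\Phi(\beta_1z+\beta_0)$. Here $q$ is a quadratic with $q\le3L$ and $-1\le q''<0$. Let $0<\eta<1/2$ and $N=L/\eta$.

If $e^q\le\eta n^{-4}$ on $I$, use the bracket $[0,\eta n^{-4}1_I]$. Otherwise, the coefficients of $q$ are $O(N^2)$, and $q'=O(N)$ on $|z|\le5L$. A grid then gives $N^C$ brackets for $e^q$ of ratio $1+\eta$. For the second factor there are two cases.

* If $|\beta_1|\le N^3$, either the factor is within $\eta n^{-7}$ of $0$ or $1$ throughout $I$, or $|\beta_0|\le5N^4$. In the latter case a grid gives $N^C$ brackets of ratio $1+\eta$.
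* If $|\beta_1|>N^3$, including the half-normal case, the factor is within $\eta n^{-7}$ of the indicator of a half-line, except on an interval $I'$ of $z$-length $O(N^{-2})$. Choose $I'$ from a grid.

We obtain $N^C$ brackets $[l,\bar u]$ for the functions $u=tg_\theta1_I$. They satisfy $\bar u-l\le C\eta(u+n^{-4})$ off $I'$, and $\bar u\le2e^q$ on $I'$.

Next to $I'$ there is an interval of $z$-length $1/N$ on which $tg_\theta\ge e^q/2$, and on which $e^q$ and $f_0$ are comparable to their values on $I'$. So $I'$ contributes at most $C\rho(tg_\theta)/N$ to $d(l,\bar u)^2$. Altogether,
$$
\int(\bar u-l)\le C\eta n^3,\qquad d(l,\bar u)^2\le C\eta\{1+\rho(tg_\theta)\}.\tag{A.3}
$$

*(i)* We use the usual upper bracket argument (cf. Wong and Shen 1995). Let $u$ be $nf_\Psi-nf_0$ or $tg_\theta$. Replace each fitted component by the upper bracket of its windowed version, with $\eta=n^{-6}$, and add $n^{-4}1_{[-L,L]}$. The resulting function $u^+$ is one of $n^C$ possibilities, and $u^+\ge u$ at the observations. If $\Delta$ is the mass removed by windowing, then
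$$
R(u)\le R(u^+)-\Delta+o(1),\qquad d(u,u^+)^2\le\Delta+o(1).
$$
Since $Ee^{R(u^+)/2}\le e^{-d(u^+,0)^2/2}$, a union bound gives $R(u^+)\le CL-d(u^+,0)^2$ for all $u^+$. Hence $R(u)\le CL-d(u,0)^2/2$. This proves (i), and shows that
$$
R(tg_\theta)\ge0\quad\Longrightarrow\quad\rho(tg_\theta)\le CL.\tag{A.4}
$$

*(ii)* By (A.3), in each window the functions with $\rho(tg_\theta)\le CL$ are covered by $(L/\epsilon)^C$ brackets of $d$-size $\epsilon$. Lemma 2.2 bounds the probability that their gain exceeds $v$ by $L^Ce^{-v}$. Take $v=\log(1/a)+C'\log L$ with $C'$ large. Then sum over the $O(L/a)$ windows and the $O(L)$ values of $a$.

*(iii)* Fix a cell and a range $t_0\le t\le2t_0$, with $t_0\in\{1,2,4,\dots\}$. Values $t<1$ raise the gain by at most 1 above its value at $t=1$. Put
$$
\nu=naf_0(x_0),\qquad\rho_0=t_0^2/(\nu+t_0).
$$
On the window, $nf_0\asymp\nu/a$. So $\rho(u)\asymp\rho_0$ for $u=tg_\theta1_I$. A box of Lemma A.1, together with an interval of length $\epsilon t_0$ for $t$, gives a bracket satisfying
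$$
d(l,\bar u)^2\le\int(\sqrt{\bar u}-\sqrt l)^2\frac{4\bar u}{nf_0+\bar u}\le C\rho_0\epsilon^2 .
$$
Take $\epsilon=c(1+\rho_0)^{-1/2}$. There are $C\epsilon^{-4}\log(2/\epsilon)$ such brackets, and Lemma 2.2 applies to each with bounded $A$. The probability of a gain above $v$ is thus at most
$$
Ce^{-v}(1+\rho_0)^{7/4}\log(2+\rho_0)\le Ce^{-v}(1+\rho_0)^{9/5}.\tag{A.5}
$$

Group the cells not contained in $\{\mu\in J_n\}$ according to $j=\lfloor\log(1/\nu)\rfloor$. Windows without observations can be ignored, so $-C\log L\le j\le2L$. By (A.1), each $j$ accounts for at most $Ca^{-1}L^{-1/2}$ cells. By (A.4), we may assume $\rho_0\le CL$, which leaves $O(\log L)$ values of $t_0$.

For $j\ge2\log L$ there is a better bound on $\rho_0$. The window contains $k$ or more observations with probability at most $(C\nu L)^k\le e^{-jk/3}$. With probability tending to one, each such window therefore contains at most $CL/j$ observations. Differentiating $R(tg_\theta)$ shows that its maximizer exceeds this count by at most 1. Hence we may assume $\rho_0\le t_0\le CL/j$.

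Summing (A.5) now gives $Ce^{-v}a^{-1}L^{13/10}(\log L)^2$. Take $v=\log(1/a)+\frac75\log L-3$, and sum over the $O(\log L)$ values of $a$. ∎

### Proof of Lemma 2.4

In this proof the powers $L^C$ do not depend on $K$. Truncate $g$ to an interval of length $\sigma_nL^C$ around $\mu$, with negligible error. Put
$$
\nu=n\sigma_nf_0(\mu)\in[L^K,C\sqrt n],\qquad\gamma=\frac g{nf_0},\qquad V=\frac{\|g\|_2^2}{nf_0(\mu)} .
$$
Then $L^{-C}\le\nu V\le L^C$. Skew normal densities are unimodal, so the supremum and the total variation of $\gamma$ are at most $L^C/\nu$.

Let $F_n$ and $F_0$ be the empirical and true distribution functions. By Komlós *et al.* (1975), there is a coupling for which, uniformly in $x$,
$$
n(F_n-F_0)(x)=\sqrt n\Big\{\int_{-\infty}^x\sqrt{f_0}\,dW-F_0(x)\int\sqrt{f_0}\,dW\Big\}+O_P(L).
$$
Integrate $\gamma$ and $\gamma^2$ by parts. On their support, $f_0/f_0(\mu)=1+O(\sigma_nL^C)$. Using Lévy's modulus of continuity, we obtain uniformly
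$$
\sum_i\gamma(X_i)-1=\sqrt V\{Z(g)+O_P(L^C\nu^{-1/2})\},\qquad\sum_i\gamma(X_i)^2=V\{1+O_P(L^C\nu^{-1/2})\}.\tag{A.6}
$$
For large $K$, Taylor expansion gives
$$
R(tg)=t\sqrt VZ(g)-t^2V/2+o_P(1)\qquad\text{on }0\le t\sqrt V\le L.
$$
By (A.2), $\sup_{\Theta_n}|Z|=O_P(\sqrt L)$. For a mixture $g$ of $g_\theta$ and $g_{\theta'}$, nonnegativity of the kernels gives
$$
|Z(g)|\le|Z(\theta)|+|Z(\theta')|.\tag{A.7}
$$
Concavity in $t$ therefore places the maximizer in $t\sqrt V\le L$, and both assertions follow. ∎

### Proof of Lemma 2.5

*Step 1: part (i).* For $\sigma<\sigma_n/L$ we have $P_n\ge cL^2$. For $1/L\le s\le L^{C_0}$ we have $P_n=s^{-2}+o_P(1)$. Lemma 2.3 then gives
$$
\sup\nolimits_{\Theta_n^c}T\le\log(1/\sigma_n)+\tfrac75\log L+C,
$$
which lies below $v_n$ by a diverging amount. On $\Theta_n$, Lemma 2.4 gives $T=Z_+^2/2-s^{-2}-Q_n+o_P(1)$.

The range $a\le s\le2a$ needs $C\sqrt L/(\sigma_na)$ cells. Divide each cell into its layers with $2^j\le L$ and one remaining piece. If $r$ is the infimum of $s^{-2}+Q_n$ on a piece, apply (A.2) with $\tau^2/2=v_n-z_0-1+r$. The remaining piece needs only $O(\log(2+r))$ applications. Each piece thus contributes at most $CLe^{-v_n+z_0-r/2}$, and the total is at most
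$$
\frac{Ce^{z_0}}{B_n}\sum_{a\text{ dyadic}}a^{-1}e^{-1/(8a^2)}\sum_{1\le2^j\le2L}e^{-cb_n4^j}.\tag{A.8}
$$
The first sum converges, and the second is $O(B_n)$. This gives $\sup T\le v_n+O_P(1)$.

The terms with $s\notin[\delta,1/\delta]$ are tails of the first sum. For the other $s$, the terms with $\alpha\notin[\delta,1-\delta]$ contribute $C\delta B_n+O_\delta(1)$ to the second sum. The gaps contain a vanishing fraction of the cells. This proves (i).

*Step 2: the volume element.* By the scaling of white noise, we may write $Z(\theta)=\int e_\theta\,dW$, where $e_\theta$ is the $L^2$ normalization of
$$
z\mapsto e^{-(z-x)^2/(2s^2)}\,\Phi((z-x)/y).
$$
On $\Theta(\delta)$ we have $y\to0$, $L|y|\ge L^\delta$ and $Q_n\to0$, all uniformly. Put $A_s^2=2/(\sqrt\pi s)$ and $\zeta=(z-x)/y$. Differentiation gives, with errors measured in $L^2$,
$$
\partial_xe=-\frac{A_s}y\phi(\zeta)+O(1),\qquad\partial_ye=-\frac{A_s}y\zeta\phi(\zeta)+O(1),\qquad\partial_se=\frac1s\Big\{\frac{(z-x)^2}{s^2}-\frac12\Big\}e+o(1).
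$$
We have $\int\phi^2=1/(2\sqrt\pi)$, $\int\zeta\phi^2=0$ and $\int\zeta^2\phi^2=1/(4\sqrt\pi)$. So the vectors
$$
\sqrt{\pi s|y|}\,\partial_xe,\qquad\sqrt{2\pi s|y|}\,\partial_ye,\qquad\sqrt2\,s\,\partial_se\tag{A.9}
$$
are asymptotically orthonormal. Accordingly, define
$$
d\,\mathrm{vol}=\frac{dx\,ds\,dy}{2\pi s^2|y|}=\frac{B_n}{2\pi s^2}\,dx\,ds\,d\alpha .
$$

Let $\tau^2\sim L$. For $h\in\mathbb R^3$, let $\theta(h)$ be obtained from $\theta$ by adding
$$
\tau^{-1}\big(\sqrt{\pi s|y|}\,h_1,\ \sqrt{2\pi s|y|}\,h_2,\ \sqrt2\,s\,h_3\big)
$$
to $(x,y,s)$. Consider the neighbourhood
$$
\mathcal O=\{|x'-x|+|y'-y|\le\eta|y|,\ |s'-s|\le\eta\}.
$$
The oscillation of the vectors (A.9) on $\mathcal O$ is arbitrarily small when $\eta$ is small and $n$ is large. Fix $\eta$ so that $\tau\|e_{\theta(h)}-e_\theta\|_2\ge|h|/2$ on $\mathcal O$. Since $\tau^2|y|\to\infty$, we also have, for bounded $h$ and $h'$,
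$$
\tau\|e_{\theta(h)}-e_{\theta(h')}\|_2=(1+o(1))|h-h'|.\tag{A.10}
$$

For $\theta'\in\Theta(\delta)\setminus\mathcal O$, we claim that $\|e_{\theta'}-e_\theta\|_2^2\ge c|y|$. Suppose instead that this quantity is $o(|y|)$ along a sequence. Comparing the half-normal limits gives $x'-x\to0$ and $s'-s\to0$. Restricting the integral to $|z-x|\le|y|$ then gives
$$
\Phi\big((x-x'+y\zeta)/y'\big)\to\Phi(\zeta)\quad\text{in }L^2[-1,1].
$$
Thus $y/y'\to1$ and $(x-x')/y'\to0$. So $\theta'\in\mathcal O$ eventually, which proves the claim.

*Step 3: the tail in one block.* Let $S$ be a block times a fixed finite union of rectangles of marks. We show that
$$
P\{\sup\nolimits_SZ>\tau\}\sim(2\pi)^{-3/2}\,\mathrm{vol}(S)\,\tau^3\bar\Phi(\tau).\tag{A.11}
$$

For the upper bound, slice $S$ in $s$, then in $y$, then in $x$. This covers it by $(1+o(1))\mathrm{vol}(S)\tau^3/k^3$ sets of the form $\{\theta(h):h\in[0,k]^3\}$. By (A.10), Slepian's inequality and Pickands' lemma (Piterbarg 1996, Lemma 6.1), the exceedance probability on each set is at most $(1+o(1))\bar\Phi(\tau)$ times
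$$
E\exp\sup_{h\in[0,k]^3}(\mathbf N\cdot h-|h|^2/2)=(1+k/\sqrt{2\pi})^3,
$$
where $\mathbf N$ is standard normal in $\mathbb R^3$. Let $k\to\infty$.

For the lower bound we use the sojourn method of Berman (1992). Let $V=\tau^3\mathrm{vol}\{\theta\in S:Z(\theta)>\tau\}$. By Fubini's theorem,
$$
P(V>0)=\tau^3\bar\Phi(\tau)\int_SE\{V^{-1}\mid Z(\theta)>\tau\}\,d\,\mathrm{vol}(\theta).
$$
Considering $Z(\theta)+Z(\theta')$ shows that
$$
P\{Z(\theta')>\tau\mid Z(\theta)>\tau\}\le\exp(-\tau^2\|e_\theta-e_{\theta'}\|_2^2/8).
$$
By Step 2, the part of $V$ outside $|h|\le k$ therefore has conditional mean at most
$$
C\int_{|h|>k}e^{-|h|^2/32}\,dh+L^Ce^{-cL^\delta}.
$$
Given $Z(\theta)>\tau$, Gaussian regression shows that $\tau\{Z(\theta(h))-\tau\}$ converges to $E_0+\mathbf N\cdot h-|h|^2/2$, with $E_0$ standard exponential and independent of $\mathbf N$. This limit is positive on a ball of squared radius $2E_0+|\mathbf N|^2\sim\chi_5^2$. The boundary of $S$ can only decrease $V$. Fatou's lemma thus gives, uniformly in $\theta$,
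$$
\liminf E\{V^{-1}\mid Z(\theta)>\tau\}\ge\frac3{4\pi}E(\chi_5^2)^{-3/2}=(2\pi)^{-3/2}.
$$
This proves (A.11).

*Step 4: parts (ii) and (iii).* Truncating $e_\theta$ to $|z-x|\le L$ changes $Z$ by $O_P(e^{-cL^2})$, uniformly on $\Theta(\delta)$. After truncation the blocks are i.i.d.

The right side of (A.11) is additive in $S$. So exceedances of the level $\tau^2/2=v_n-z_0-1$ in two different rectangles have probability of smaller order than a single exceedance. Summing over the blocks gives (iii).

Now refine the rectangles, so that $s^{-2}$ is nearly constant on each, and apply (A.11) with $\tau^2/2=v_n+z+s^{-2}$. The probability that a block maximum exceeds $v_n+z$, with its mark in a given rectangle, is asymptotic to
$$
L^2\cdot(2\pi)^{-3}LB_ne^{-v_n-z}\iint s^{-2}e^{-1/s^2}\,ds\,d\alpha .
$$
The blocks have total length $(1+o(1))(\kappa_++\kappa_-)\sqrt L/\sigma_n$. By (2.1), the Poisson limit theorem for independent rare events gives (2.2). ∎

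### Proof of Theorem 3.1

*Step 1: localization.* Comparison with $\Psi_0$ gives $p\ell_n(\tilde\Psi)\ge\ell_n(\Psi_0)-O_P(1)$. If the smallest scale $\sigma$ were below $n^{-2}$, then $P_n(\sigma)\ge cn/\sigma$ while $\ell_n\le n\log(1/\sigma)$, which is incompatible with this bound.

Lemmas 2.3(i) and 2.1 now show that $\tilde\Psi\to\Psi_0$ weakly in probability. They also show that the norm of $h=h_{\tilde\Psi}$ and the weight outside $\mathcal N$ are both $O_P(\sqrt{L/n})$. With probability tending to one, at least $p_0$ components lie in $\mathcal N$.

Put $r_i=h(X_i)/f_0(X_i)$, so that $|r_i|\le\|h\|w(X_i)$. Then
$$
\max|r_i|=O_P(n^{-3/8}\sqrt L),\quad\sum r_i^2=O_P(L),\quad\sum r_i^4=O_P(L^2/n),\quad\sum r_i-n\!\int\!h=O_P(\sqrt L).\tag{A.12}
$$
The last bound holds because a sum of $n$ centered i.i.d. square integrable vectors in $\mathcal H^*$ has norm $O_P(\sqrt n)$. The same conclusions hold for the PMLE of order $p_0$.

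*Step 2: the lower bound.* Let $t_k\le n^{1/4}L^C$ attain $G(\theta_k^*)$, and put $\pi^*=\sum t_k/n$. Multiply the weights of the order $p_0$ PMLE by $1-\pi^*$, and add the atoms $\theta_k^*$ with weights $t_k/n$.

Up to negligible tails, the added kernels have disjoint supports. By (A.6) and (A.12), the log-likelihood changes by
$$
\sum_kG(\theta_k^*)+O_P\Big(n\pi^{*2}+(\pi^*+n^{-3/8}\sqrt L)\sum_kt_k\Big).
$$
The error is $o_P(1)$, which proves (3.2).

Apply Lemma 2.5(ii) with the auxiliary tuning $b_n'=1/\log L$. It supplies $m$ points in distinct blocks with $G=L/2+o_P(L)$ and $\lambda^2\le\log L$. Hence, for every bounded $b_n$,
$$
M_n(p)-\ell_n(\Psi_0)\ge mL/2-o_P(L).\tag{A.13}
$$

*Step 3: separating the components.* For each fitted component outside $\mathcal N$, put
$$
u_k=n\pi_kg_{\theta_k},\qquad\zeta_{ki}=\frac{u_k(X_i)}{nf_0(X_i)},\qquad S_k=\sum_i(\zeta_{ki}\wedge1)^2 .
$$
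Subadditivity of $\log(1+\cdot)$ and $|r_i|\le1/2$ give
$$
\ell_n(\tilde\Psi)-\ell_n(\Psi_0)\le R(nh)+\sum_k\Big\{R(u_k)+2\sum_i|r_i|(\zeta_{ki}\wedge1)\Big\}.\tag{A.14}
$$
By (A.12), $R(nh)\le O_P(\sqrt L)$, and the inner sum is $O_P(\sqrt{LS_k})$. Also,
$$
2\log(1+\zeta/2)-\log(1+\zeta)\ge c(\zeta\wedge1)^2,
$$
so $R(u_k)\le2G(\theta_k)-cS_k\le CL-cS_k$. The left side of (A.14) is at least $-O_P(1)$. Therefore $S_k=O_P(L)$.

Call a component outside $\mathcal N$ *narrow* if $\sigma_k\le L^{-6}$, and *broad* otherwise. For a narrow component, the Dvoretzky–Kiefer–Wolfowitz inequality shows that $O_P(nL^{-5})$ observations lie within $L\sigma_k$ of $\mu_k$. The other observations contribute negligibly. By Hölder's inequality,
$$
\sum_i|r_i|(\zeta_{ki}\wedge1)=O_P\{L^{1/2}(L^2/n)^{1/4}(nL^{-5})^{1/4}\}=o_P(1).\tag{A.15}
$$

For the broad components, let $\psi(\zeta)=\zeta$ on $[0,1/2]$ and $\psi(\zeta)=\frac12+\log(\frac12+\zeta)$ beyond. This function is concave, hence subadditive. For $r\ge-1/2$ and $0<t\le1/2$,
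$$
\log(1+r+\zeta)\le r+\psi(\zeta),\qquad\psi(\zeta)\le t^{-1}\log(1+t\zeta)+t(\zeta\wedge1)^2 .
$$
Split off the narrow components as in (A.14), and apply these inequalities to the rest with $t=L^{-1/2}$. By Lemma 2.3(ii), each broad component contributes at most $G(\theta_k)/t+tS_k=O_P(\sqrt L\log L)$. Thus
$$
M_n(p)-\ell_n(\Psi_0)\le\sum_{\text{narrow}}T(\theta_k)+o_P(L).
$$

*Step 4: conclusion.* Lemma 2.3(ii) and the scale penalty give $\sup T\le L/2+o_P(L)$. By (A.13), with probability tending to one there are at least $m$ narrow components. Since at least $p_0$ components lie in $\mathcal N$, there are exactly $m$ narrow components and no broad ones. Weak convergence then gives the convergence of the other $p_0$ components.

Let $\Psi'$ consist of those $p_0$ components, with their weights renormalized, and let $\bar\pi$ be the surplus weight. Then
$$
R(nh)=\ell_n(\Psi')-\ell_n(\Psi_0)+n\log(1-\bar\pi)+n\bar\pi\le\ell_n(\Psi')-\ell_n(\Psi_0).
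$$
Together with (A.14), (A.15) and $p\ell_n(\Psi')\le M_n(p_0)$, this proves (3.1). ∎

### Proof of Theorem 3.2

By Theorem 3.1 and Lemma 2.5(ii), $\sum_kT(\tilde\theta_k)\ge mv_n-O_P(1)$. Since $\sup T\le v_n+O_P(1)$, each $T(\tilde\theta_k)$ is at least $v_n-O_P(1)$. By Lemma 2.5(i), all surplus components lie in $\Theta(\delta)$, except on an event whose limiting upper probability tends to zero with $\delta$. We work outside that event.

We first show that they occupy distinct blocks. By (A.2) and (A.7), the supremum of $Z(g)$ over two-component mixtures from one block has mean $O(\sqrt{\log L})$. There are $n^{1/2+o(1)}$ blocks. The Borell–TIS inequality and Lemma 2.4 therefore bound the gain of every such mixture by $L/2+o_P(L)$.

If two surplus components shared a block, we could treat their sum as one term in (A.14). This would give $M_n(p)-\ell_n(\Psi_0)\le(m-1)L/2+o_P(L)$, contradicting (A.13).

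Let $T_1^*\ge T_2^*\ge\cdots$ be the block maxima over $\Theta(\delta)$. By (3.1) and (3.2),
$$
\sum_{j\le m}T_j^*-o_P(1)\le M_n(p)-M_n(p_0)\le\sum_kT(\tilde\theta_k)+o_P(1)\le\sum_{j\le m}T_j^*+o_P(1).
$$
The limiting Poisson heights are almost surely distinct. So, with probability tending to one, the surplus components occupy the $m$ best blocks. By Lemma 2.5(iii), their marks differ by $o_P(1)$ from the marks of the block maximizers.

Finally, let $\delta\to0$. The intensity (2.2) becomes $e^{-z}dz$ times a product probability measure. The ordered heights are therefore $-\log\Gamma_j$, and the other coordinates are i.i.d. and independent of the heights. Under this product measure, $2/s^2\sim\chi_1^2$. Since $\log|\lambda|/B_n=\alpha+(\log s)/B_n$, the theorem follows. ∎

### Proof of Theorem 3.3

If $\liminf b_n=0$, apply Theorem 3.2 along a subsequence.

Suppose now that $\liminf b_n>0$, and define $v_n$ by (2.1) with $B_n=1$. The argument leading to (A.8) still applies. It gives $\sup T\le v_n+O_P(1)$ and, for every $M$,
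$$
\limsup_nP\Big\{\sup_{|\lambda|\ge M}T>v_n-z_0\Big\}\le Ce^{z_0}\sum_{j\ge0:\ 2^{j+1}\ge M}e^{-c4^j}.\tag{A.16}
$$

Let $\omega_n\to\infty$ be arbitrary, and apply Lemma 2.5(ii) with the auxiliary tuning $b_n'=1/\omega_n$. With probability tending to one, it supplies $m$ points in distinct blocks with $G-P_n\ge v_n$ and $\lambda^2\le\omega_n$. Then (3.2) gives
$$
M_n(p)-M_n(p_0)\ge mv_n-C\omega_n .
$$
Since $\omega_n$ may diverge arbitrarily slowly, $M_n(p)-M_n(p_0)\ge mv_n-O_P(1)$.

By (3.1), each $T(\tilde\theta_k)$ is at least $v_n-O_P(1)$. So (A.16) shows that the surplus shapes are bounded in probability. The other shapes converge by Theorem 3.1. ∎
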